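# Nearly Reversible Work Extraction and the Sphere-Packing Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

Touzo, Marsili, Merhav and Roldán showed that an optimally prepared classical Szilárd engine with $N$ particles and $q$ partitions delivers a work equal to the minimax redundancy $\mathcal R^\star$, in units of $k_BT$. For large $N$, this is only half of the entropy of the measurement. We determine how far this ratio can be improved by changing the measurement, keeping the same quasistatic cycle and charging the record its Shannon entropy. Fix $q$, and require the dissipation (record entropy minus work) to be at most $e^{-L}$, with $1\ll L\ll N$. The largest work is then
$$\mathcal R^\star-\tfrac{q-1}{2}\ln L+\ln\left[\Gamma(\tfrac{q+1}{2})\,\Delta_{q-1}\right]+o(1),$$
where $\Delta_{q-1}$ is the optimal density of sphere packings in dimension $q-1$. For $q=2,3,9,25$ we find the least dissipation itself, up to a factor $1+o(1)$, when first $N$ and then the work deficit tend to infinity. It is achieved by engines built on the integer, hexagonal, $E_8$ and Leech lattices. For $N\to\infty$ we also obtain the whole trade-off at $q=2$, and show that at large $q$ a vanishing dissipation costs $k_BT/2$ per wall, to leading order.

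## 1. Introduction and statement of the main results

An information engine turns a measurement into work, and leaves behind a record that must be erased. By Landauer's principle, erasure costs at least the Shannon entropy $H$ of the record, in units of $k_BT$ [1]. Szilárd's one-particle engine recovers this cost in full. With many particles, moving the walls generally recovers only part of it.

Starting from equilibrium, the work of an engine with $N$ particles and $q$ partitions stays bounded as $N$ grows [2]. Reversibility can be restored with additional traps and interactions [3], and general limits are known for restricted protocols [4] and for compressed memories [5]. Touzo *et al.* [6] kept the moving walls and optimised the state before the measurement. They found that the maximal work is the minimax redundancy $\mathcal R^\star$ of universal coding; see [7] for a recent development of this connection. Their demon records all the occupation numbers, and its work satisfies $W/H\to1/2$.

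In this paper we allow the same engine to use any measurement. We call $\sigma=H-W$ the *dissipation* and $\mathcal R^\star-W$ the *deficit*. How much work has to be given up to make the dissipation small? Let $M=q-1\ge1$ be the number of walls, and let $\Delta_M$ be the largest fraction of $\mathbb R^M$ that non-overlapping equal balls can fill.

**Theorem 1.** *Fix $q$, and let $N,L\to\infty$ with $L/N\to0$. The supremum of the work over all engines of Section 2.1 with $\sigma\le e^{-L}$ is*
$$W_{\max}=\mathcal R^\star-\frac M2\ln L+\ln\left[\Gamma(1+M/2)\,\Delta_M\right]+o(1).\tag{1}$$
*This is achieved with error-free measurements of a function of the occupation numbers.*

Taking $L=\ln N$ gives $W/H\to1$ and $W/\mathcal R^\star\to1$ together. The factor $1/2$ of [6] is therefore the price of recording the occupation numbers in full. For $q=4$, the constant in (1) contains the Kepler density $\pi/\sqrt{18}$ [8].

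Equation (1) fixes only the exponent of the dissipation. To go further, take the infimum of $\sigma$ over engines with deficit at most $\delta$, and let $\sigma_-(\delta)$ and $\sigma_+(\delta)$ be its lower and upper limits as $N\to\infty$. Define
$$v(t)=\frac{t^{M/2}}{\Gamma(1+M/2)},\qquad F(t)=\int_0^te^{-u}\,dv(u).$$
The ball of radius $\sqrt{2t}$ about the origin of $\mathbb R^M$ has volume $(2\pi)^{M/2}v(t)$ and standard Gaussian measure $F(t)$.

**Theorem 2.** *Let $q\in\{2,3,9,25\}$ and define $L$ by $v(L)=\Delta_Me^\delta$. As $\delta\to\infty$,*
$$\sigma_\pm(\delta)=(1+o(1))\,\frac{\tau\,e^{-L}}{\sqrt{4\pi L}},\tag{2}$$
*where $\tau$ is the number of shortest non-zero vectors of the lattice in Table 1.*

| $q$ | lattice | $\Delta_M$ | $L$ | $\tau$ |
|---|---|---|---|---|
| 2 | $\mathbb Z$ | $1$ | $(\pi/4)e^{2\delta}$ | 2 |
| 3 | hexagonal | $\pi/\sqrt{12}$ | $(\pi/\sqrt{12})e^{\delta}$ | 6 |
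| 9 | $E_8$ | $\pi^4/384$ | $(\pi/2)e^{\delta/4}$ | 240 |
| 25 | Leech | $\pi^{12}/12!$ | $\pi e^{\delta/12}$ | 196560 |

*Table 1. The four solved cases. These lattices attain $\Delta_M$ [9, 10].*

Our last result covers every deficit. We write $Q$ for the standard Gaussian tail probability, and $\delta_t=\ln[v(t)/F(t)]$, which increases continuously from $0$ to $\infty$ with $t$.

**Theorem 3.** *For every $q\ge2$, $t>0$ and $0<\kappa<1$,*
$$\sigma_-(\delta_t)\ge-\ln F(t),\tag{3}$$
$$\sigma_+(\delta)\le-\ln[(1-\kappa)F(t)]\quad\text{if }\ \delta>\delta_t-\ln[\kappa(1-\kappa)].\tag{4}$$
*For $q=2$, $\sigma_\pm(\delta_t)=-\ln F(t)$. For fixed real $z$ and $q\to\infty$,*
$$\sigma_\pm\left(M/2+z\sqrt{M/2}\right)\to-\ln[1-Q(z)].\tag{5}$$

Several ingredients come from earlier work. The loss in Eq. (9) is the "unavailable information" of Ashida *et al.* [11], and the sum in Eq. (11) generalises the feedback efficacy of Sagawa and Ueda [12]. Counting distinguishable distributions is a familiar reading of the term $\frac M2\ln N$ [13, 14]. Sphere packings classically describe Gaussian channel codes at low noise [15], and Theorem 3 carries over to the engine the sphere bound, capacity and dispersion of such codes [16, 17]. The lower bound in Theorem 2 is a weighted form of the linear programming bound [18, 19], and uses the auxiliary functions of Cohn, Kumar, Miller, Radchenko and Viazovska [20]. To our knowledge, the laws (1) and (2) are new. Their converses allow arbitrary preparations, measurements and record probabilities.

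Section 2 relates dissipation to decoding errors and proves Theorem 1. Section 3 constructs engines from lattices and proves Theorem 3. Section 4 discusses consequences and limitations, and the Appendix completes the proof of Theorem 2.

## 2. Sphere packing and work extraction in the $N$-particle Szilárd engine

### 2.1 The model and its notation

We set $k_BT=1$, and $C$ denotes constants that depend only on $q$. A configuration $\mathbf s=(s_1,\dots,s_N)$ lists the partition of each particle, and $n_k$ is the number of particles in partition $k$. For lengths $\boldsymbol\ell=(\ell_1,\dots,\ell_q)$ adding up to one, the equilibrium law of the ideal gas is $P_{\boldsymbol\ell}(\mathbf s)=\prod_k\ell_k^{n_k}$. The cycle is that of [6], with a general measurement.

- **A.** The gas is in equilibrium, with positive lengths $\boldsymbol\ell$.
- **B.** It is driven quasistatically to a law $P(\mathbf s)$, at a cost $D[P\|P_{\boldsymbol\ell}]$.
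- **C.** The walls are inserted. The demon stores a record $y$ from a finite set, drawn from an arbitrary $P(y|\mathbf s)$.
- **D.** The walls are moved quasistatically to lengths $\boldsymbol\ell^y$, which yields the work $\sum_kn_k\ln(\ell^y_k/\ell_k)$. Empty partitions may shrink to zero.
- **E.** The walls are removed, the gas relaxes, and the record is erased.

Write $P_y=P_{\boldsymbol\ell^y}$, and let $\pi_y>0$ be the probability of $y$. Steps B and D give
$$W=\left\langle\ln\frac{P_y(\mathbf s)}{P(\mathbf s)}\right\rangle,\qquad H=-\sum_y\pi_y\ln\pi_y,\qquad\sigma=H-W.\tag{6}$$
With $\hat P(\mathbf s)=\max_{\boldsymbol\ell}P_{\boldsymbol\ell}(\mathbf s)$, the minimax redundancy satisfies [21]
$$e^{\mathcal R^\star}=\sum_{\mathbf s}\hat P(\mathbf s)=(1+o(1))\left(\frac N{2\pi}\right)^{M/2}\frac{\pi^{q/2}}{\Gamma(q/2)}.\tag{7}$$
Since $\langle P_y/P\rangle\le e^{\mathcal R^\star}$, Jensen's inequality gives the bound $W\le\mathcal R^\star$ of [6].

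### 2.2 Work extraction and dissipation

Regard $y$ as a message, sent with probability $\pi_y$ by drawing $\mathbf s$ from $P_y$. The best receiver assigns $\mathbf s$ to a set $A_y$ for which $\pi_yP_y(\mathbf s)$ is largest. Its error probabilities are $\varepsilon_y=1-P_y(A_y)$, with mean $\varepsilon=\sum_y\pi_y\varepsilon_y$. We have
$$\langle\pi_yP_y/P\rangle\le\sum_{\mathbf s}\max_y\pi_yP_y(\mathbf s)=1-\varepsilon,$$
so Jensen's inequality gives
$$\sigma\ge-\ln(1-\varepsilon)\ge\varepsilon.\tag{8}$$

Conversely, take any probabilities $\pi_y$, lengths $\boldsymbol\ell^y$ and disjoint sets $A_y$ with $P_y(A_y)>0$. Prepare the law equal to $\pi_yP_y(\mathbf s)/P_y(A_y)$ on each $A_y$, and record which set contains $\mathbf s$. By (6), this engine has
$$\sigma=-\sum_y\pi_y\ln P_y(A_y).\tag{9}$$

We shall need to discard rare records. For a set $G$ of records with total probability $1-b>0$, define its effective size
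$$K(G)=\Big(\sum_{y\in G}\sqrt{\pi_y}\Big)^2\le|G|.$$
Jensen's inequality, conditioned on $G$ or on its complement, gives
$$\left\langle 1_G\ln\frac{\pi_yP_y}P\right\rangle\le(1-b)\ln\frac1{1-b},\qquad
\left\langle1_G\ln\frac1{\sqrt{\pi_y}}\right\rangle\le(1-b)\ln\frac{\sqrt{K(G)}}{1-b},$$
and $\langle1_{G^c}\ln(P_y/P)\rangle\le b(\mathcal R^\star-\ln b)$. Add the first, twice the second, and the third, and use $-(1-b)\ln(1-b)\le b$. The result is
$$\mathcal R^\star-W\ge(1-b)\left[\mathcal R^\star-\ln K(G)\right]-b(3-\ln b).\tag{10}$$

The same reasoning gives an exact formula at finite $N$. Let $p(A)=\max_{\boldsymbol\ell}P_{\boldsymbol\ell}(A)$. For $0<\eta\le1$,
$$\max\left[W-(1-\eta)H\right]=\eta\ln\max_{\mathcal A}\sum_{A\in\mathcal A}p(A)^{1/\eta},\tag{11}$$
where $\mathcal A$ runs over the divisions of the configuration space into disjoint sets. Indeed, assign $\mathbf s$ to a set $A_y$ for which $\pi_y^{1-\eta}P_y(\mathbf s)$ is largest. Jensen's inequality bounds $W-(1-\eta)H$ by $\ln\sum_y\pi_y^{1-\eta}p(A_y)$, and Hölder's inequality bounds this by the right side of (11). The engine (9) with $P_y(A_y)=p(A_y)$ and $\pi_y\propto p(A_y)^{1/\eta}$ attains equality. At $\eta=1$, Eq. (11) returns $\mathcal R^\star$.

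### 2.3 Relation to the sphere-packing problem

Represent the lengths by the point
$$x=2\sqrt N\,u,\qquad u=(\sqrt{\ell_1},\dots,\sqrt{\ell_q}).$$
These points fill the positive orthant of a sphere, whose area is $(1+o(1))(2\pi)^{M/2}e^{\mathcal R^\star}$ by (7). We call a point *$\gamma$-interior* if every $\ell_k\ge\gamma$. The remaining boundary layer occupies a fraction $\alpha(\gamma)$ of the area, and $\alpha(\gamma)\to0$ as $\gamma\to0$.

We use the following theorem [22]. In a compact subset of the unit $M$-sphere with area $A>0$, the largest number of points at mutual Euclidean distances at least $r$ is asymptotic, as $r\to0$, to $\Delta_MA$ divided by the volume of an $M$-ball of radius $r/2$. Hence, for $d=o(\sqrt N)$, the largest number of points at mutual distances at least $d$ in a fixed region of area fraction $\alpha$ is
$$(\alpha+o(1))\,\frac{\Delta_M\,e^{\mathcal R^\star}}{v(d^2/8)}.\tag{12}$$

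Next consider two points at distance $d$, with equilibrium laws $P_1,P_2$. Let $\omega=\sum_{\mathbf s}\min(P_1,P_2)$. Then
$$\tfrac12B^2\le\omega\le B,\qquad B=\sum_{\mathbf s}\sqrt{P_1P_2}=\left(1-\frac{d^2}{8N}\right)^N\le e^{-d^2/8},\tag{13}$$
where the first inequality follows from Cauchy–Schwarz. If both points are $\gamma$-interior and $d^2\le N$, then also
$$-\ln\omega\le d^2/8+O_\gamma\big(d+d^3/\sqrt N\big).\tag{14}$$
To see this, let $u,u'$ be the two unit vectors and $\lambda_k=\ln(u_k/u_k')=O_\gamma(d/\sqrt N)$. We have $\omega=B\,\mathbb E\exp(-|\sum_i\lambda_{s_i}|)$, where the $s_i$ are independent with law proportional to $u_ku'_k$. The identity $\sum_ku_ku_k'\sinh\lambda_k=0$ gives $\mathbb E\lambda_{s_1}=O_\gamma(d^3/N^{3/2})$. Thus $\mathbb E|\sum_i\lambda_{s_i}|=O_\gamma(d+d^3/\sqrt N)$, and Jensen's inequality yields (14).

Finally, put $d_+^2=8(L+\ln L)$, with $L$ large. In a set with mutual distances at least $\sqrt{3L}$, comparison of volumes shows that at most $Cj^q$ points lie within distance $jd_+$ of a given point $x$, for $j=1,2,\dots$. Summing over shells gives
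$$\sum_{x':\,|x'-x|\ge d_+}e^{-|x'-x|^2/8}\le Ce^{-L}/L.\tag{15}$$

**Proof of Theorem 1.** For the construction, take a largest set of points $x_y$ at mutual distances at least $d_+$, and give them equal probabilities. Let $A_y$ be the maximum-likelihood regions, with ties broken in a fixed order. They depend only on the occupation numbers. By (13), (15) and the union bound, $1-P_y(A_y)\le Ce^{-L}/L$. The engine (9) therefore has $\sigma\le e^{-L}$ for large $L$. By (12), its work $H-\sigma$ is $\mathcal R^\star+\ln[\Delta_M/v(L)]+o(1)$, which is (1).

For the converse, take any engine with $\sigma\le e^{-L}$, and let
$$G_0=\{y:\varepsilon_y\le L^2e^{-L}\}.$$
By (8) and Markov's inequality, its complement has probability $b\le L^{-2}$. Distinct records in $G_0$ have disjoint decision regions, so their laws satisfy
$$\omega\le\varepsilon_y+\varepsilon_{y'}\le2L^2e^{-L}.\tag{16}$$
Since $L=o(N)$, Eq. (13) forces $d^2\ge3L$ for every such pair. If both points are $\gamma$-interior, Eq. (14) forces $d^2\ge(8-o(1))L$. Applying (12) to the interior and to the boundary layer, we find
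$$K(G_0)\le|G_0|\le\left[1+C\alpha(\gamma)+o(1)\right]\Delta_Me^{\mathcal R^\star}/v(L).$$
Insert this in (10). The terms containing $b$ contribute $O(L^{-2}\ln L)$. Letting $\gamma\to0$ last proves (1). ∎

Table 2 collects the correspondences.

| information engine | channel code | packing |
|---|---|---|
| final lengths $\boldsymbol\ell^y$ | codeword | centre $x_y$ |
| measurement | decoder | cell around a centre |
| work | logarithm of the code size | logarithm of the number of balls |
| dissipation $e^{-L}$ | error probability | radius $\sqrt{2L}$ |

*Table 2. Engines, codes and packings near reversibility.*

## 3. Lattice engines and further extensions

From now on $N\to\infty$ first. We use three standard consequences of the multinomial central limit theorem under $P_{\boldsymbol\ell}$.

1. The fluctuation $\hat x-x$, where $\hat x=2(\sqrt{n_1},\dots,\sqrt{n_q})$, becomes a standard Gaussian vector in the tangent space at $x$.
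2. The distribution function of $X=\ln(\hat P/P_{\boldsymbol\ell})$ tends to $F$ (Wilks' theorem).
3. For boundedly many points $x+h_j$ of the orthant at bounded distances from $x$, the log-likelihood ratios to $P_{\boldsymbol\ell}$ become jointly distributed as $Z\cdot h_j-|h_j|^2/2$, with $Z$ standard Gaussian.

These limits hold along every convergent sequence of $\gamma$-interior lengths and bounded $h_j$. They are therefore uniform over such choices.

### 3.1 An engine for every lattice

Let $\Lambda\subset\mathbb R^M$ be a lattice whose Voronoi cell has volume $a$ and standard Gaussian measure $p$. We claim that
$$\sigma_+(\delta)\le-\ln p\qquad\text{whenever}\qquad\delta>\ln\frac{a}{(2\pi)^{M/2}p}.\tag{17}$$

Fix $\zeta>0$. Cover all but a fraction $\zeta$ of the unit orthant by finitely many disjoint open pieces, with boundaries of zero area and closures in the open orthant. Make each piece so small that its projection on one of its tangent spaces distorts lengths by a factor at most $1+\zeta$. Then scale by $2\sqrt N$.

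In each projected piece, keep the points of $\Lambda$ whose Voronoi cells lie inside it. Their preimages are the points $x_y$, and there are $(1+O(\zeta)+o(1))(2\pi)^{M/2}e^{\mathcal R^\star}/a$ of them. Let $A_y$ be the event that $\hat x$ lies in the preimage of the corresponding open cell. By fact 1, $P_y(A_y)=p+O(\zeta)+o(1)$. Equation (9), with equal $\pi_y$ and $\zeta\to0$, gives (17).

### 3.2 Optimal lattice engines: examples

*The lattices of Table 1.* Scale the lattice so that its minimal distance $d$ satisfies $d^2/8=L-1/L$. The union bound gives
$$1-p\le\sum_{z\in\Lambda\setminus\{0\}}Q(|z|/2)=(1+o(1))\frac{\tau e^{-L}}{\sqrt{4\pi L}}.$$
Since $a=(2\pi)^{M/2}v(d^2/8)/\Delta_M$, the threshold in (17) equals $\delta+\frac M2\ln(1-L^{-2})-\ln p$. This is less than $\delta$ for large $L$, which proves the upper bound in Theorem 2.

*Two partitions.* The lattice $2\sqrt{2t}\,\mathbb Z$ has $p=F(t)$ and threshold $\delta_t$. By continuity in $t$, $\sigma_+(\delta_t)\le-\ln F(t)$. This also implies (4) for $q=2$.

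*More partitions.* Let $M\ge2$ and $a=(2\pi)^{M/2}v(t)/\kappa$. By Siegel's mean value theorem [23], a random lattice with cell volume $a$ has on average $\kappa$ non-zero points in any given ball of radius $\sqrt{2t}$. A point of norm at most $\sqrt{2t}$ thus lies in the Voronoi cell with probability at least $1-\kappa$. Some lattice therefore has $p\ge(1-\kappa)F(t)$, and (17) gives (4).

### 3.3 A lower bound at every deficit

Fix $t>0$. The ratio
$$\frac{F(t)}{tF'(t)}=\int_0^1u^{M/2-1}e^{t(1-u)}\,du$$
is increasing and exceeds $2/M$. Hence $\beta=MF(t)/[2tF'(t)]$ exceeds one, and $t$ is the global maximiser of $F^\beta/v$. Equation (11) with $\eta=1/\beta$ gives
$$W-(\beta-1)\sigma\le\ln\max_{\mathcal A}\sum_{A\in\mathcal A}p(A)^\beta.\tag{18}$$

Put $S(A)=\sum_{\mathbf s\in A}\hat P(\mathbf s)$ and define $t_A$ by $v(t_A)=S(A)$. Suppose first that $p(A)$ is attained at a $\gamma$-interior point. By fact 2, uniformly in $A$,
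$$p(A)-e^{-t_A}S(A)\le\mathbb E\left(1-e^{X-t_A}\right)_+=F(t_A)-e^{-t_A}v(t_A)+o(1).$$
Thus $p(A)\le F(t_A)+o(1)$. For very small or very large $S(A)$ we use instead $p(A)\le\min\{1,S(A)\}$, which makes $p(A)^\beta/S(A)$ small. Together, these bounds give, uniformly,
$$p(A)^\beta\le\left[F(t)^\beta/v(t)+o(1)\right]S(A).$$

For the remaining sets, $p(A)^\beta\le P_{\boldsymbol\ell}(A)$ for some $\boldsymbol\ell$ in the boundary layer. If every $n_k\ge2\gamma N$, Pinsker's inequality gives $P_{\boldsymbol\ell}(\mathbf s)\le e^{-2N\gamma^2}\hat P(\mathbf s)$. By Stirling's formula and (7), such configurations carry a fraction $1-\alpha(2\gamma)+o(1)$ of $\sum_{\mathbf s}\hat P(\mathbf s)$. The remaining sets therefore contribute at most $[\alpha(2\gamma)+o(1)]e^{\mathcal R^\star}$ in total.

Since $\sum_AS(A)=e^{\mathcal R^\star}$ and $\gamma$ is arbitrary, Eq. (18) becomes
$$W-(\beta-1)\sigma\le\mathcal R^\star-\delta_t+(\beta-1)\ln F(t)+o(1).$$
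This proves (3). With Section 3.2, it also proves equality for $q=2$.

Finally, let $t=M/2+z'\sqrt{M/2}$ and $M\to\infty$. The central limit theorem gives $F(t)\to1-Q(z')$, and Stirling's formula gives $\delta_t=t+O(\ln M)$. Apply (3) with $z'>z$, and (4) with $z'<z$ and $\kappa=1/M$. Since $\sigma_\pm$ are non-increasing, letting $z'\to z$ proves (5) and completes Theorem 3. ∎

## 4. Discussion

### 4.1 Sphere packing from work maximisation alone

Suppose that the record is erased in a colder bath, as in [5], at temperature $(1-\eta)T$. Then $\eta$ is the Carnot efficiency, and (11) is the maximal net work. Let $L=\ln(1/\eta)\to\infty$ with $L=o(N)$. In this limit, the maximal net work is $\eta$ times the right side of (1).

Indeed, the net work divided by $\eta$ is $W-(1/\eta-1)\sigma$. Theorem 1 at $L+\ln L$ gives the lower bound. Since $W\le\mathcal R^\star$, an optimal engine must then have $\sigma=O(e^{-L}\ln L)$, and Theorem 1 at $L-\ln L$ gives the upper bound.

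### 4.2 Can the engine be exactly reversible?

If $\sigma=0$, Eq. (8) forces the laws $P_y$ to have disjoint supports. No two records can then give positive length to the same partition, so $W=H\le\ln q$. Placing all the particles in one uniformly chosen partition attains this value. By contrast, for $0<c<1$, Theorem 1 shows that a dissipation of only $\exp(-N^c)$ allows asymptotically a fraction $1-c$ of $\mathcal R^\star$.

### 4.3 Scope of the results

We have charged the record its Shannon entropy, as in [6]. For error-free measurements, this equals the mutual information between record and gas. If a noisy record is charged only its mutual information, the problem changes. The joint law $\pi_yP_y(\mathbf s)$ then has no loss, and its work can approach the minimax *expected* redundancy $\mathcal R^\star-M/2+o(1)$ [24].

As in [6], arbitrary states can be prepared and time is unlimited. We have not determined the prefactor in (2) for other values of $q$, including $q=4$. We also do not claim that the lattice engines are exactly optimal at finite deficit when $q>2$.

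## Appendix. The lower bound in Theorem 2

For $q=2$, Theorem 3 gives $\sigma_\pm(\delta_t)=-\ln[1-2Q(\sqrt{2t})]$ with $t=L+o(1)$, which is (2). Let now $M\in\{2,8,24\}$.

Fix a large $\delta$, and take a sequence of engines with deficit at most $\delta$ and $\sigma\to\sigma_-(\delta)$. By Section 3.2, we may assume $\sigma\le e^{-L}$. Below, $o_N(1)$ vanishes as $N\to\infty$ at fixed $L$, while $o(\cdot)$ and $O(\cdot)$ refer to the subsequent limit $L\to\infty$. We write $w_y=\sqrt{\pi_y}$.

### A.1 Discarding records

Start from the set $G_0$ of Section 2.3, whose points are at mutual distances at least $\sqrt{3L}$. Call two of them *neighbours* if their distance is at most $d_+$. Each has at most $C$ neighbours.

Remove every $y$ that has a neighbour $y'$ with $\pi_y<L^{-2}\pi_{y'}$. The total probability discarded so far is $O(L^{-2})$. Since $\delta=O(\ln L)$, Eq. (10) shows that the remaining effective size is at least $\exp[\mathcal R^\star-\delta-O(L^{-2}\ln L)]$.

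Next remove the points that are not $\gamma$-interior. By (12), there are at most $[C\alpha(\gamma)+o_N(1)]e^{\mathcal R^\star}$ of them. Their contribution to $\sum w_y$ is at most the square root of this number. For a sufficiently small $\gamma=\gamma(L)$ and large $N$, the remaining set $G$ therefore satisfies
$$K(G)\ge\exp\left(\mathcal R^\star-\delta-L^{-3/2}\right).\tag{19}$$
For two points of $G$ at bounded distance $d$, fact 3 gives $\omega=2Q(d/2)+o_N(1)$. By (16), all distances in $G$ then obey
$$d^2/8\ge L-3\ln L.\tag{20}$$

### A.2 From dissipation to a pair energy

Fix $y\in G$ and a neighbour $y'\in G$ at distance $d$. Put $g=\ln(\pi_y/\pi_{y'})$, so that $|g|\le2\ln L$. When $y$ is sent, the receiver errs if $\pi_{y'}P_{y'}>\pi_yP_y$. By fact 3, this event becomes $Z\cdot e>d/2+g/d$, where $e$ is the unit vector from $x_y$ to $x_{y'}$. Its probability is
$$Q\left(\frac d2+\frac gd\right)=\frac{1+o(1)}{\sqrt{4\pi L}}\,\frac{w_{y'}}{w_y}\,e^{-d^2/8}.$$

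By (20), the directions to two different neighbours satisfy $e\cdot e'\le\frac12+o(1)$. If both events occur, then $Z\cdot(e+e')>(2-o(1))\sqrt{2L}$. This variable has variance at most $3+o(1)$, so the probability of both is at most $e^{-(4/3-o(1))L}$.

We now bound $\varepsilon_y$ from below by the first two terms of inclusion–exclusion, multiply by $\pi_y$, and sum. Pairs that are not neighbours can be added at a negligible cost, by (15) and $2w_yw_{y'}\le\pi_y+\pi_{y'}$. With (8), this gives
$$\sigma\ge\frac{(1-o(1))\,\mathcal E-o(e^{-L})}{\sqrt{4\pi L}}-o_N(1),\qquad
\mathcal E=\sum_{y\ne y'}w_yw_{y'}e^{-|x_y-x_{y'}|^2/8},\tag{21}$$
where the sum runs over ordered pairs in $G$. It remains to prove
$$\mathcal E\ge(1-o(1))\,\tau e^{-L}-o_N(1).\tag{22}$$

### A.3 Flattening the sphere

Cut the unit orthant into finitely many small pieces with boundaries of zero area. Project each on one of its tangent spaces and dilate it slightly. Place the images in $\mathbb R^M$ at mutual distances greater than 2. The resulting map decreases no distance, and the closure of its image lies in a bounded open set whose volume is as close as we wish to the area of the orthant.

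Scaling by $2\sqrt N$ gives points $z_y$ in an open set $U$, with
$$|z_y-z_{y'}|\ge|x_y-x_{y'}|,\qquad|U|\le(2\pi)^{M/2}\exp(\mathcal R^\star+L^{-3/2}).$$
The distance from these points to the complement of $U$ tends to infinity with $N$.

Let $\Lambda$ be the lattice of Table 1, scaled to cell volume $a=(2\pi)^{M/2}\exp(\delta+2L^{-3/2})$, and let $d_0$ be its minimal distance. The definition of $L$ and Eq. (19) give
$$d_0^2/8=L+o(1),\qquad aK(G)\ge|U|.\tag{23}$$

### A.4 Nine and twenty-five partitions

We use the sharp auxiliary functions constructed in [20]. For every scaled copy $\Lambda$ of $E_8$ or of the Leech lattice, with cell volume $a$, there is a real radial Schwartz function $f$ such that
$$f(z)\le e^{-|z|^2/8}\ \ (z\neq0),\qquad\hat f\ge0,\qquad\frac{\hat f(0)}a-f(0)=\sum_{z\in\Lambda\setminus\{0\}}e^{-|z|^2/8}.$$
Here $\hat f$ is the Fourier transform, with $\hat f(0)=\int f$. In particular $f(0)\ge0$ and $\hat f(0)>0$.

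The form $[\mu,\nu]=\iint f(z-z')\,d\mu(z)\,d\nu(z')$ is positive semidefinite. Let $\mu$ have mass $w_y$ at each $z_y$, and let $\nu$ be Lebesgue measure on $U$. Since $f$ is integrable and $U$ is a growing dilate of a fixed set,
$$[\mu,\nu]=(\hat f(0)+o_N(1))\sqrt{K(G)},\qquad[\nu,\nu]=(\hat f(0)+o_N(1))|U|.$$
Also $[\mu,\mu]\le f(0)+\mathcal E$, because $\sum_G\pi_y\le1$. The Cauchy–Schwarz inequality and (23) yield
$$\mathcal E\ge\hat f(0)/a-f(0)-o_N(1)\ge\tau e^{-d_0^2/8}-o_N(1),$$
which is (22).

### A.5 Three partitions

In the plane we use truncated Voronoi cells, following Fejes Tóth [9]. Here $a=\sqrt3d_0^2/2$. Take the disc of radius $d_0/\sqrt3$ about $z_y$, and let $a_y$ be the area of the part closer to $z_y$ than to any other point. For large $N$, these parts are disjoint subsets of $U$.

Let $r_1,\dots,r_6$ be the distances from $z_y$ to its six nearest points, and set
$$\xi_{yj}=\max\left\{\frac{d_0^2-r_j^2}8,\,-\frac12\ln L\right\},\qquad\xi_y=\frac16\sum_j\xi_{yj}.$$
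By (20), $\xi_{yj}=O(\ln L)$. We claim that
$$a_y\ge a\left[1-\xi_y/L-o(1/L)\right].\tag{24}$$

A point at distance $r$ cuts from the disc a cap of area $c(r)$, which decreases with $r$. Subtracting $6c(d_0)$ from the area of the disc leaves exactly $a$. Since $c'(d_0)=-d_0/(2\sqrt3)$, Taylor's formula gives
$$c(r_j)\le c(d_0)+a\,\xi_{yj}/(6L)+o(a/L).$$
This proves (24) when at most six points cut the disc.

In units of $d_0$, the points that cut the disc lie at distances between $1-o(1)$ and $2/\sqrt3$ from $z_y$, and at least $1-o(1)$ from each other. By the cosine rule, any two subtend an angle greater than $51.3^\circ$ at $z_y$. The angle exceeds $52.5^\circ$ if one of them is within distance $1.1$. Hence there are at most seven such points, and if there are seven, all lie beyond $1.1$. As $c(1.1\,d_0)<c(d_0)/4$, Eq. (24) holds in this case too.

We draw two consequences from (24) and $\sum a_y\le aK(G)$. First, the Cauchy–Schwarz inequality $K(G)\le(\sum a_y)(\sum\pi_y/a_y)$ gives $\sum\pi_y\,a/a_y\ge1$. Therefore
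$$\sum_G\pi_y\ge1-o(1),\qquad\sum_G\pi_y\xi_y\ge-o(1).\tag{25}$$
Second, $K(G)\ge|G|\,[1-O(L^{-1}\ln L)]$, so the weights are nearly equal:
$$\sum_G\left(w_y-|G|^{-1/2}\right)^2\le2-2\sqrt{K(G)/|G|}=O(L^{-1}\ln L).\tag{26}$$

If $\xi_{yj}>-\frac12\ln L$, the $j$th nearest point is a neighbour of $y$, and we let $w_{yj}$ be its weight. Otherwise we set $w_{yj}=w_y$. Then
$$e^{d_0^2/8}\,\mathcal E\ge\sum_{y,j}w_yw_{yj}e^{\xi_{yj}}-6L^{-1/2}.$$
In both cases $w_{yj}/w_y\ge1/L$. Use $e^u\ge1+u$, together with $-\ln r\le(1+\ln L)|1-r|$ for $r\ge1/L$, to obtain
$$w_yw_{yj}e^{\xi_{yj}}\ge\pi_y(1+\xi_{yj})-(1+\ln L)\,w_y|w_y-w_{yj}|.$$
By (25), the first terms add up to at least $6-o(1)$. Each point has at most $C$ neighbours, so (26) and Cauchy–Schwarz bound the sum of the second terms by $O(L^{-1/2}\ln^{3/2}L)$. This proves (22) with $\tau=6$, and completes the proof of Theorem 2. ∎
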